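\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[small,compact]{titlesec}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\chat}{\widehat{c}^{\,N,M}}
\newcommand{\innerp}[1]{\langle #1\rangle}

\title{A martingale-free proof of the convergence of the ISALT estimator\\ for ergodic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

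\begin{document}
\maketitle

\begin{abstract}
Inference-based schemes adaptive to large time-stepping (ISALT) simulate an ergodic SDE by fitting its flow map to data. The main theorem of Li, Lu and Ye on these schemes says that the least squares estimator is consistent and asymptotically normal, even when the parametric model is imperfect. For long trajectories its proof invokes Heyde's central limit theorem, which rests on martingale approximation and the martingale central limit theorem. We give a short proof that uses none of the three. Once the part predictable from the remote past is removed, the characteristic function satisfies a one-step recursion, which the ergodic theorem closes.

The published statement needs a correction: its covariance and its dependence condition must refer to the regression score. We prove the corrected theorem and show by two examples that the correction cannot be avoided.
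\end{abstract}
\tableofcontents

\section{Introduction}

Long simulations of ergodic SDEs are expensive when stability forces a small time-step or an implicit solver, as it often does for locally Lipschitz drifts \cite{MSH02}. The ISALT framework of Li, Lu and Ye \cite{LLY21} reduces this cost by attaching coefficients to the terms of a classical scheme and fitting them to accurate data. The resulting parametric family almost never contains the true flow map. One therefore needs a limit theorem for the fitted coefficients under an imperfect model.

More precisely, the data are $M$ independent stationary trajectories, each of $N$ steps, of
\begin{equation}\label{eq:sde}
d\mX_t=f(\mX_t)\,dt+\sigma\,d\mB_t,
\end{equation}
with $f:\R^d\to\R^d$ locally Lipschitz and $\sigma$ a constant, possibly degenerate, diffusion matrix. Theorem 3.5 of \cite{LLY21} asserts that, as $M\to\infty$ or $N\to\infty$, the estimator converges almost surely to the projection coefficients of the flow map and is asymptotically normal. The difficulty lies in the limit $N\to\infty$, for which \cite{LLY21} cites a theorem of Heyde \cite{Hey74}.

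We give a direct proof (see Theorem \ref{thm:main}). The established route to Heyde's theorem has three stages: a second moment estimate, Gordin's construction of an approximating martingale \cite{Gor69}, and the central limit theorem for stationary martingale differences \cite{Bil61,Ibr63}; see \cite[Chapter 5]{HH80}. We keep the first stage and replace the other two by one recursion for a characteristic function. Its Fourier factor is almost invariant under the time shift, and ergodicity makes such a factor almost uncorrelated with any fixed integrable variable. The proof needs no martingale, corrector, truncation, stopping time or decomposition into blocks. It also treats all coefficients jointly, whereas Heyde's theorem is scalar.

The theorem cannot be proved exactly as printed, because its covariance is wrong. The argument in \cite{LLY21} replaces the empirical normal matrix by its limit, although this matrix fluctuates on the same scale as the estimator. The remedy is to replace the product of basis function and response by the product of basis function and \emph{residual}, called the score, throughout the statement. With this substitution we prove every assertion of the theorem, under weaker hypotheses. The printed assertion for $N\to\infty$, taken literally, is a special case of ours (see Remark \ref{rmk:compare}).

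The ingredients have precedents. The reduction to the score and the sandwich covariance are classical for misspecified regression \cite{Whi80,KBB18}, and the limit $M\to\infty$ for a related scheme is treated in \cite{LLTY22}. The second moment estimate follows Heyde. Lemma \ref{lem:decor} is the principle behind the mixing limit theorems of Eagleson \cite{Eag76} and Zweim\"uller \cite{Zwe07}. One-step recursions are familiar for martingales \cite{Var01}, and deleting nearby terms from an exponent is a device used by Bolthausen \cite{Bol82} under mixing conditions. Lindeberg's method also avoids martingale approximation, under a different projective condition \cite{Ded98,DR00}. For the martingale route see the survey \cite{Pel10} and, for Markov chains, the recent papers \cite{BRZ26,CL26}; a nearly constant Fourier factor appears in \cite{BRZ26} in the proof of a converse. Our contribution is to combine these devices into a short complete proof and to correct the statement. We do not claim a new central limit criterion.

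Table \ref{tab:notation} lists the notation. Section \ref{sec:setting} recalls the estimator and the published statement. Section \ref{sec:conv} contains the whole proof. Section \ref{sec:examples} gives the two counterexamples, which the proof does not use, and Section \ref{sec:concl} concludes.

\begin{table}[H]
\centering
\caption{Notations}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Description\\ \midrule
$\delta$, $t_n=n\delta$ & time-step and observation times\\
$M$, $N$ & number of trajectories and number of steps in each\\
$T$, $\mcM_n$ & time shift by $\delta$ and history up to time $t_n$\\ \midrule
$Y_n$, $\Phi_n$ & flow map and vector of basis functions at step $n$\\
$\chat$, $c$ & estimator and projection coefficients\\
$g_n=\Phi_n(Y_n-\Phi_n^\top c)$ & score\\
$\|\cdot\|_q$ & norm of a random variable in $L^q$\\
\bottomrule
\end{tabular}
\end{table}

\section{Inference of the flow map from data}\label{sec:setting}

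\subsection{The flow map as a stationary sequence}

Let $\mu$ be the invariant measure of \eqref{eq:sde}. Extend the stationary solution and the increments of $\mB$ to all real times, on their canonical space. The time shift $T$ by $\delta$ is then invertible and preserves the probability. Let $\mcM_n$ be generated by the solution and the Brownian increments up to time $t_n$, so that $\mcM_n=T^{-n}\mcM_0$ increases with $n$. Given basis functions $\phi_0,\dots,\phi_p$, put $\Delta\mB_{t_n}=\mB_{t_{n+1}}-\mB_{t_n}$ and
\[
Y_n=\frac{\mX_{t_{n+1}}-\mX_{t_n}}{\delta},\qquad
\Phi_n=\big(\phi_j(\mX_{t_n},\Delta\mB_{t_n})\big)_{j=0}^p .
\]
The regression in \cite{LLY21} is done one coordinate at a time. We fix a coordinate of $Y_n$ and of the $\phi_j$, so that $Y_n\in\R$ and $\Phi_n\in\R^{p+1}$. The pair $(Y_n,\Phi_n)=(Y_0,\Phi_0)\circ T^n$ is $\mcM_{n+1}$-measurable.

\subsection{The estimator and its score}

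For a sequence $(h_n)$, write $\bar h=\frac1{MN}\sum_{m=1}^M\sum_{n=0}^{N-1}h_n^{(m)}$ for its average over the data. Set $A_n=\Phi_n\Phi_n^\top$ and $b_n=\Phi_nY_n$, with means $A$ and $b$. The estimator, the projection coefficients and the score are
\[
\chat=\bar A^{+}\bar b,\qquad c=A^{-1}b,\qquad g_n=b_n-A_nc=\Phi_n(Y_n-\Phi_n^\top c),
\]
where $\bar A^+$ is the pseudo-inverse. We have $\E g_0=b-Ac=0$. This says exactly that $\Phi_0^\top c$ is the $L^2$ projection of the flow map $Y_0$ onto the span of the basis functions.

\subsection{The published statement}\label{sec:printed}

Theorem 3.5 of \cite{LLY21} assumes stationary ergodic data, invertibility of $A$ and $\bar A$, and finite fourth moments of $Y_0$ and $\Phi_0$. It asserts almost sure consistency and the limits \eqref{eq:cltM} and \eqref{eq:cltN} below, but with $\Sigma^N$ defined as the covariance of $\frac1N\sum_{n<N}b_n$. For $N\to\infty$ it also requires Heyde's condition
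\begin{equation}\label{eq:heyde}
\begin{gathered}
\sum_{k=0}^\infty\E\big[z_k\,\E[z_L|\mcM_0]\big]\ \text{ converges for each }L\ge0,\\
\lim_{L\to\infty}\sum_{k=K}^\infty\E\big[z_k\,\E[z_L|\mcM_0]\big]=0\ \text{ uniformly in }K,
\end{gathered}
\end{equation}
for each entry $z_n$ of $b_n$. The corrected statement has $g_n$ instead of $b_n$ in these two places.

\section{Convergence of the estimator}\label{sec:conv}

\begin{assumption}\label{assum}
(a) The data are independent copies of the stationary process, and $T$ is ergodic. (b) $Y_0$ and $\Phi_0$ are square integrable, and $A$ is invertible.
\end{assumption}

Ergodicity of $T$ is the form in which \cite{LLY21} uses ergodicity of the SDE. It holds, for instance, when the transition probabilities converge to $\mu$ in total variation.

We use the strong law and the central limit theorem for iid vectors, Slutsky's lemma and L\'evy's continuity theorem. The only result on dependent variables that we use is the ergodic theorem: for $q\in\{1,2\}$ and $h\in L^q$, the averages $\frac1K\sum_{k=0}^{K-1}h\circ T^k$ converge to $\E h$ almost surely and in $L^q$.

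\subsection{A recursion for the characteristic function}

The first lemma says that an almost invariant factor can be taken out of an expectation.

\begin{lemma}\label{lem:decor}
Let $T$ be ergodic. If $|Z_N|\le1$ and $\|Z_N\circ T-Z_N\|_1\to0$, then $\E[Z_Nh]-\E Z_N\,\E h\to0$ for every $h\in L^1$.
\end{lemma}
\begin{proof}
We may assume $\E h=0$. For fixed $k$ we have $Z_N\circ T^k-Z_N\to0$ in probability, so stationarity and dominated convergence give
\[
\E[Z_Nh]=\E[(Z_N\circ T^k)(h\circ T^k)]=\E[Z_N\,(h\circ T^k)]+o(1).
\]
Averaging over $0\le k<K$ yields $\limsup_N|\E[Z_Nh]|\le\|\frac1K\sum_{k=0}^{K-1}h\circ T^k\|_1$. Let $K\to\infty$.
\end{proof}

We apply it to sequences that cannot be predicted $L$ steps ahead.

\begin{lemma}\label{lem:clt}
Let $T$ be ergodic, and let $x_n=x_0\circ T^n$ be real, square integrable and $\mcM_{n+1}$-measurable. Suppose that $\E[x_0|\mcM_{-L}]=0$ for some $L\ge0$. Then there is $s\ge0$ such that $V_N=N^{-1/2}\sum_{n=0}^{N-1}x_n$ satisfies
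\[
\|V_N\|_2\to s\qquad\text{and}\qquad \E e^{\ii V_N}\to e^{-s^2/2}.
\]
\end{lemma}
\begin{proof}
Put $U_n=x_{-n}+\dots+x_{-1}$, with $U_0=0$, and $h=x_0^2+2x_0U_L\in L^1$. By stationarity, $U_N/\sqrt N$ has the law of $V_N$, and $U_n+x_0$ has the law of $U_{n+1}$. For $n\ge L$ the variable $U_n-U_L$ is $\mcM_{-L}$-measurable, so $x_0$ is orthogonal to every square integrable function of it. In particular $\E U_{n+1}^2-\E U_n^2=\E h$ for $n\ge L$, and hence $\E V_N^2\to\E h=:s^2$.

Now let $\theta=N^{-1/2}$ and $\psi_n=\E e^{\ii\theta U_n}$. The same orthogonality gives, for $L\le n<N$,
\begin{equation}\label{eq:step}
\psi_{n+1}-\psi_n=\E\big[e^{\ii\theta U_n}R_\theta\big],\qquad
R_\theta=e^{\ii\theta x_0}-1-\ii\theta x_0e^{-\ii\theta U_L}.
\end{equation}
By Taylor's formula, $R_\theta/\theta^2\to-h/2$ pointwise and $|R_\theta|/\theta^2\le x_0^2/2+|x_0U_L|$, so the convergence holds in $L^1$. Since $U_n\circ T-U_n=x_0-x_{-n}$, we also have
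\[
\|e^{\ii\theta U_n}\circ T-e^{\ii\theta U_n}\|_1\le2\theta\|x_0\|_1\qquad\text{for all }n.
\]
Lemma \ref{lem:decor}, applied with the worst index $n$ for each $N$, shows that $\E[e^{\ii\theta U_n}h]=s^2\psi_n+o(1)$ uniformly in $L\le n<N$. Thus \eqref{eq:step} becomes
\[
\psi_{n+1}=\Big(1-\frac{s^2}{2N}\Big)\psi_n+o\Big(\frac1N\Big)\qquad\text{uniformly in }L\le n<N.
\]
For large $N$ the factor lies in $[0,1]$, so iteration gives $\psi_N=(1-\frac{s^2}{2N})^{N-L}\psi_L+o(1)$. Since $\psi_L\to1$, this tends to $e^{-s^2/2}$.
\end{proof}

\subsection{Consistency and asymptotic normality}

\begin{theorem}[Convergence of the estimator]\label{thm:main}
Under Assumption {\rm\ref{assum}}, $\chat\to c$ almost surely when one of $M,N$ tends to infinity and the other is fixed. Suppose also that $\E|g_0|^2<\infty$, and let $\Sigma^N$ be the covariance of $\frac1N\sum_{n=0}^{N-1}g_n$.
\begin{itemize}
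\item For fixed $N$, as $M\to\infty$,
\begin{equation}\label{eq:cltM}
\sqrt M\,(\chat-c)\xrightarrow{d}\mcN\big(0,A^{-1}\Sigma^NA^{-1}\big).
\end{equation}
\item Suppose that
\begin{equation}\label{eq:tau}
\tau_L=\sum_{k=L}^\infty\E\innerp{g_k,\E[g_L|\mcM_0]}\ \text{ converges for each }L\ge0,\quad\text{and}\quad\lim_{L\to\infty}\tau_L=0.
\end{equation}
Then $\Sigma=\lim_{N\to\infty}N\Sigma^N$ exists and, for fixed $M$, as $N\to\infty$,
\begin{equation}\label{eq:cltN}
\sqrt N\,(\chat-c)\xrightarrow{d}\mcN\Big(0,\frac1MA^{-1}\Sigma A^{-1}\Big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Reduction to the score.} We have $\bar A\to A$ and $\bar g\to0$ almost surely, by the strong law if $M\to\infty$ and by the ergodic theorem if $N\to\infty$. So $\bar A$ is eventually invertible, and then
\[
\chat-c=\bar A^{-1}(\bar b-\bar Ac)=\bar A^{-1}\bar g .
\]
This proves consistency. Let $S_N=\sum_{n=0}^{N-1}g_n$. Since $\bar g$ is the mean of $M$ independent copies of $S_N/N$, the iid central limit theorem and Slutsky's lemma give \eqref{eq:cltM}. Likewise, \eqref{eq:cltN} follows once we show that $\Sigma$ exists and $S_N/\sqrt N\xrightarrow{d}\mcN(0,\Sigma)$.

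\emph{Removal of the predictable part.} Fix $L$ and put $r_n=\E[g_n|\mcM_{n-L}]$. For $j\ge0$, the tower property and stationarity give
\[
\E\innerp{r_{n+j},r_n}=\E\innerp{g_{n+j},r_n}=\E\innerp{g_{L+j},\E[g_L|\mcM_0]}=:\gamma_j,
\]
and $\sum_{j\ge0}\gamma_j=\tau_L$. Expanding the square and counting its nonnegative diagonal twice, we obtain
\begin{equation}\label{eq:remainder}
\frac1N\E\Big|\sum_{n=0}^{N-1}r_n\Big|^2\le\frac2N\sum_{n=0}^{N-1}\sum_{j=0}^{N-1-n}\gamma_j\longrightarrow2\tau_L\qquad(N\to\infty).
\end{equation}

\emph{Passage to the limit.} Fix $v\in\R^{p+1}$ and let $W_N=\innerp{v,S_N}/\sqrt N$. Lemma \ref{lem:clt} applies to $x_n=\innerp{v,g_n-r_n}$; call its constant $s_L$. By \eqref{eq:remainder}, $\limsup_N\|W_N-V_N\|_2\le\epsilon_L:=|v|\sqrt{2\tau_L}$. Therefore, for every $L$,
\[
\limsup_{N\to\infty}\big|\|W_N\|_2-s_L\big|\le\epsilon_L,\qquad
\limsup_{N\to\infty}\big|\E e^{\ii W_N}-e^{-s_L^2/2}\big|\le\epsilon_L .
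\]
Since $\epsilon_L\to0$, the first bound shows that $\|W_N\|_2$ has a finite limit $s$ and that $s_L\to s$. The second then gives $\E e^{\ii W_N}\to e^{-s^2/2}$. As $\|W_N\|_2^2=v^\top(N\Sigma^N)v$ converges for every $v$, the symmetric matrices $N\Sigma^N$ have a limit $\Sigma$, and $s^2=v^\top\Sigma v$. L\'evy's continuity theorem completes the proof.
\end{proof}

\begin{remark}[Comparison with the published statement]\label{rmk:compare}
Fourth moments of $Y_0$ and $\Phi_0$ give $b_0,g_0\in L^2$ by the Cauchy--Schwarz inequality. Condition \eqref{eq:heyde} for the entries of $g_n$ gives \eqref{eq:tau}: take $K=L$ and sum over the entries. So Theorem {\rm\ref{thm:main}} contains the whole corrected statement of Section {\rm\ref{sec:printed}}.

It also contains the printed assertion for $N\to\infty$. Indeed, suppose that an entry $z_n$ of $b_n$ satisfies \eqref{eq:heyde}. The terms $\E[z_k\E[z_0|\mcM_0]]$ then tend to zero, while their Ces\`aro means tend to $(\E z_0)^2$ by the ergodic theorem. The printed hypothesis thus forces $b=0$, hence $c=0$ and $g_n=b_n$, and the printed conclusion is \eqref{eq:cltN}.
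\end{remark}

\begin{remark}[Checking the condition]
Let $a_k=\|\E[g_k|\mcM_0]\|_2$. The $k$-th term in \eqref{eq:tau} is at most $a_ka_L$ in absolute value, so $\sum_ka_k<\infty$ suffices.
\end{remark}

\begin{remark}[Perfect model]
The proof uses only the shift and the filtration, so it also covers stationary ergodic data with $Y_n=\Phi_n^\top c+\sigma_\eta\eta_n$, where $\eta_n\sim\mcN(0,1)$ is independent of $(\mcM_n,\Phi_n)$. Here $g_n=\sigma_\eta\eta_n\Phi_n$, $\tau_L=0$ and $N\Sigma^N=\sigma_\eta^2A$. The two limiting covariances are $\sigma_\eta^2A^{-1}/N$ and $\sigma_\eta^2A^{-1}/M$. This is {\rm\cite[Theorem 3.2]{LLY21}}, where $A$ is printed in place of $A^{-1}$.
\end{remark}

\section{Examples}\label{sec:examples}

Two scalar SDEs show why the statement has to change. Both satisfy the ergodicity, invertibility and moment assumptions of \cite{LLY21}.
\begin{itemize}
\item In the first, the printed covariance for $M\to\infty$ is wrong.
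\item The second concerns $N\to\infty$. Since the printed hypothesis forces $c=0$, one might impose \eqref{eq:heyde} on $b_n-b$ instead. Under that hypothesis $\sqrt N(\chat-c)$ need not even be tight.
\end{itemize}

\subsection{Ornstein--Uhlenbeck process}

Let $dX_t=-X_t\,dt+\sqrt2\,dB_t$, so that $\mu=\mcN(0,1)$. Take the Euler--Maruyama basis $\Phi_n=(-X_{t_n},\sqrt2\Delta B_{t_n}/\delta)^\top$, for which $A=\mathrm{diag}(1,2/\delta)$. With $\kappa=(1-e^{-\delta})/\delta$, the explicit solution gives
\[
Y_0=-\kappa X_0+\kappa\frac{\sqrt2\,\Delta B_0}{\delta}+\varepsilon,\qquad
\varepsilon=\frac{\sqrt2}{\delta}\int_0^\delta\big(e^{-(\delta-t)}-\kappa\big)\,dB_t .
\]
The integrand has integral zero, so $X_0$, $\Delta B_0$ and $\varepsilon$ are independent centered Gaussians. Hence $c=(\kappa,\kappa)^\top$ and $g_0=\varepsilon\Phi_0$. The integrand is also $1$-Lipschitz, so
\[
\rho:=\E\varepsilon^2\le\frac2{\delta^2}\int_0^\delta(t-\delta/2)^2\,dt=\frac\delta6 .
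\]
Take $N=1$. By \eqref{eq:cltM}, the first coefficient has asymptotic variance $\rho$. The printed formula gives
\[
\mathrm{Var}(X_0Y_0)=\rho+2\kappa^2(1+1/\delta).
\]
These differ for every $\delta$. As $\delta\to0$, the true variance vanishes and the printed one diverges.

\subsection{A slowly mixing gradient system}

Take $\delta=1$, $M=1$ and
\[
dX_t=-\frac{2X_t}{3(1+X_t^2)}\,dt+dB_t .
\]
The drift is bounded by $1/3$, and $\mu$ has density proportional to $(1+x^2)^{-2/3}$. The diffusion is nondegenerate with an invariant probability, so it is ergodic. The tail $\mu(|x|>R)$ is asymptotic to a positive multiple of $R^{-1/3}$.

\paragraph{An observable with slow averages} We claim that, for some Borel function $h$ with $|h|\le1$, the sequence
\[
\Lambda_Nh=N^{-1/2}\sum_{n=0}^{N-1}\big(h(X_n)-\mu(h)\big)
\]
is not tight. We use the Banach--Steinhaus theorem: a pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous \cite[Theorem 2.6]{Rud91}. The $\Lambda_N$ map the bounded Borel functions, with the supremum norm, to the random variables with convergence in probability. In the latter space, bounded means tight.

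If the claim failed, we would therefore have $\Lambda_Nh_N\to0$ in probability for $h_N=N^{-1/6}\mathbf 1_{\{|x|>N\}}$. But with probability tending to one,
\[
\max_{0\le n<N}|X_n|\le|X_0|+N/3+\max_{0\le t\le N}|B_t|\le N .
\]
On this event $\Lambda_Nh_N=-N^{1/3}\mu(|x|>N)$, which has a nonzero limit. This proves the claim.

\paragraph{The basis function} Write $\xi=\Delta B_0$, and let $\E_x$ be expectation given $X_0=x$. Since $|Y_0-\xi|\le1/3$, the number $u(x)=1/\E_x[\xi Y_0]$ lies in $(0,3/2]$. Choose measurably a unit vector $(\alpha(x),\beta(x))$ orthogonal to $\big(\E_xY_0,\ \E_x[(\xi^2-1)Y_0]/\sqrt2\big)$. Take the single basis function
\[
\phi_0(x,\xi)=u(x)\xi+\sqrt{4+h(x)-u(x)^2}\,\Big(\alpha(x)+\beta(x)\frac{\xi^2-1}{\sqrt2}\Big).
\]
Then $Y_0$ and $\Phi_0$ have all moments, and $\bar A>0$ almost surely. Since $1$, $\xi$ and $(\xi^2-1)/\sqrt2$ are orthonormal, the Markov property gives
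\[
\E[b_n|\mcM_n]=1,\qquad \E[A_n|\mcM_n]=4+h(X_n).
\]
Thus $b=1$ and $c=1/(4+\mu(h))>0$. The sequence $b_n-b$ satisfies \eqref{eq:heyde}, with every term equal to zero.

On the other hand, $\E[g_n|\mcM_n]=-c\,(h(X_n)-\mu(h))$. The differences $g_n-\E[g_n|\mcM_n]$ are orthogonal, so $\sqrt N\bar g+c\Lambda_Nh$ is bounded in $L^2$. Hence $\sqrt N\bar g=\bar A\sqrt N(\chat-c)$ is not tight. Since $\bar A\to A$, neither is $\sqrt N(\chat-c)$.

\section{Conclusions and outlook}\label{sec:concl}

The convergence theorem for ISALT follows from the normal equation, one second moment estimate and one recursion, with the ergodic theorem as the only outside result on dependent data. Its covariance and its dependence condition must both be stated for the score. The correction matters for error bars, since the printed formula can overstate the variance by an arbitrarily large factor.

Two questions are not addressed here. (1) Rates. Lemma \ref{lem:decor} is qualitative, and a rate in the normal approximation would require quantitative information on the ergodic averages. (2) Varying time-step. We have kept $\delta$ fixed, whereas choosing it according to the sample size calls for estimates that are uniform in $\delta$.

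\end{document}
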